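# Multilook Coherent Imaging under Non-Gaussian Speckle: Minimax Rates Beyond the Covariance Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilook coherent imaging system observes an $n$-pixel scene through $m$ sensors and $L$ independent speckle patterns. For Gaussian speckle and a deep image prior with $k$ parameters, Chen, Jana, Metzler, Maleki and Jalali proved accurate recovery when $m^2\gg k\log n$ and $L\gg nk\log n/m^2$. We determine how far these requirements can be relaxed for a general speckle law, assuming only finite moments and a density bounded below on some interval.

Let $p$ be the smallest order for which the $p$-th cumulant of the speckle is nonzero and $m^p$ exceeds $k$. Outside polylogarithmic transition windows, the number of looks needed is of order $(k/n)(n/m)^p$, and we find the minimax mean squared error (MSE) up to constants. Thus no such law improves the requirement on $L$ by more than a logarithm. The requirement on $m$ can be lowered to any power of $k$, with polynomially many looks, if and only if the speckle is not Gaussian. For symmetric speckle, the number of looks jumps by a factor of at least $(n/m)^2$ as $k$ crosses $m^2$. The lower bound rests on an inequality that controls the information in one look by cumulant tensors, in high dimension and without additive noise.

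## I. Introduction

### A. Problem statement

Speckle limits the accuracy of holography, ultrasound and synthetic aperture radar. These systems therefore record several looks at one scene,
$$\mathbf y_\ell=AX_o\mathbf w_\ell,\qquad \ell=1,\dots,L. \tag{1}$$
The known matrix $A\in\mathbb R^{m\times n}$ is shared by all looks, $X_o=\operatorname{diag}(\mathbf x_o)$ holds the image, and all entries of $\mathbf w_1,\dots,\mathbf w_L$ are independent with a common law $\nu$.

Chen et al. [1] analyze (1) when $A$ and $\nu$ are Gaussian and $\mathbf x_o$ is generated by a deep image prior (DIP) with $k$ parameters. They show that, with high probability, the maximum likelihood estimate satisfies
$$\frac1n\|\hat{\mathbf x}-\mathbf x_o\|^2\le C\left(\frac{nk\log n}{m^2L}+\frac{\sqrt{k\log n}}m\right). \tag{2}$$
They explain the second term by a dimension count. Infinitely many looks reveal the covariance $AX_o^2A^\top$, which has only $m(m+1)/2$ free entries. We call the resulting condition $k\lesssim m^2$ the *covariance barrier*.

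Gaussian speckle is the limit of infinitely many scatterers per pixel [6]. Other laws arise when the number of scatterers is finite or fluctuates [7], and can also be engineered [8]. This raises two questions.

- Can another speckle law improve the first term of (2)?
- Can it remove the covariance barrier, and at what cost in looks?

### B. Contributions

*1) Theoretical contribution.* We prove matching minimax bounds for a broad class of speckle laws. The answer to the first question is no, apart from the logarithm. The answer to the second is yes for every non-Gaussian law in the class. The cost is set by the first nonzero cumulant tensor with more than $k$ entries, and no estimator can avoid it.

*2) Algorithmic contribution.* We attain the lower bound using one block of one cumulant tensor. When the image is unstructured, the optimal estimator only requires a linear least-squares fit.

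### C. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ the operator norm. Powers of vectors are entrywise. The columns of $A$ are $\mathbf a_1,\dots,\mathbf a_n$, and
$$T_r(\mathbf v)=\sum_i v_i\,\mathbf a_i^{\otimes r}.$$
The cumulants of $\nu$ are $\kappa_r$, so the $r$-th cumulant tensor of a look is $\kappa_rT_r(\mathbf x_o^r)$. An order $r\ge2$ is *active* if $\kappa_r\ne0$. We write $I(\cdot\,;\cdot)$ for mutual information and $H(\cdot)$ for entropy. Positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants.

### D. Organization of the paper

Section II discusses earlier work. Section III states the main theorem, Section IV defines the estimators, and Section V proves the theorem. Three technical lemmas are proved in the appendix.

## II. Related Work

Zhou, Jalali and Maleki [2] began the theory of undersampled imaging under speckle, and [1] extended it to several looks. Xing, Jana and Maleki [3] proved a lower bound of order $nk\log n/(m^2L)$ for classes with polynomial covering numbers. Chen, Yang, Liu, Jalali and Maleki [4] attained this rate by preconditioned gradient descent. Their bound has no $L$-independent term when $Ck\log n\le m\le cn$. Unknown phase distortions are treated in [5]. All of these results assume Gaussian speckle, for which the sample covariance is sufficient and divergences have closed forms.

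The idea that higher cumulants resolve more sources than the covariance is classical in array processing [9], [10]. It also underlies underdetermined independent component analysis [11] and fluctuation imaging [12]; see [13] for a recent discussion with coherent speckle. Our contribution is the optimal sample complexity of this effect in (1), in particular a lower bound for all estimators. The closest lower bound in spirit is that of Bandeira, Niles-Weed and Rigollet [14] for multi-reference alignment. They compare divergences with moment tensors under strong additive Gaussian noise, which is absent from (1).

Several tools are borrowed. Splitting off a smooth component of a law and integrating by parts follows Bally and Caramellino [15]. The integral formula (13) for relative entropy appears in [16]. Our estimators use Good's formula for cumulants [17] and the median-of-means method [18]. Restricted isometry estimates of the kind in Lemma V.5 appear in [19], [20]. We include a short proof using the reduction to flat vectors from [21].

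## III. Main Theoretical Result

### A. Model, assumptions and their justifications

We keep the real-valued noiseless model and the image class of [1]. Fix $0<x_{\min}<x_{\max}$.

**Assumption III.1 (DIP class).** The class $\mathcal C\subset[x_{\min},x_{\max}]^n$ is contained in
$$\{g(\boldsymbol\theta):\ \|\boldsymbol\theta\|_\infty\le x_{\max}\sqrt{n/k}\}$$
for some $1$-Lipschitz map $g:\mathbb R^k\to\mathbb R^n$ with $g(\mathbf 0)=\mathbf 0$.

For $k=n$ the whole box is such a class, so imaging without a prior is included.

**Assumption III.2 (Measurement model).** The entries of $A$ are iid $\mathcal N(0,1)$ and independent of the speckle. For a constant $\beta\in(0,1/2]$,
$$n^\beta\le m\le n^{1-\beta},\qquad 1\le k\le n,\qquad 1\le L\le n^{1/\beta}.$$

**Assumption III.3 (Speckle law).** The law $\nu$ is known and has mean $0$ and variance $1$. Its $r$-th absolute moment is at most $K_r<\infty$ for every $r$. It dominates $c_0$ times Lebesgue measure on an interval $\mathcal J$, for some $c_0>0$.

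*Remark III.1.* Examples are Gaussian speckle, the field $\sqrt\Gamma\,\mathcal N(0,1)$ with an independent Gamma factor of mean one [7], and the field
$$w=\sqrt{2/N_0}\,\sum_{j=1}^{N_0}\cos\phi_j \tag{3}$$
of $N_0\ge1$ scatterers with independent uniform phases. In each case the entire variable is redrawn at every look.

We study the minimax risk
$$R=\sup_{\mathcal C}\ \inf_{\hat{\mathbf x}}\ \sup_{\mathbf x_o\in\mathcal C}\ \frac1n\,\mathbb E\|\hat{\mathbf x}-\mathbf x_o\|^2 .$$
The estimator knows $\mathcal C$ and $A$, and the expectation is over $A$ and the speckle.

### B. Main theorem and its implications

Define the signal-to-noise ratio of order $r$ and the rate function by
$$s_r=\kappa_r^2\left(\frac mn\right)^r,\qquad \Psi(s)=\min\left\{1,\ \frac1{Ls},\ \frac{k}{nLs}\log\Big(2+\frac{nLs}k\Big)\right\},$$
with $\Psi(0)=1$.

**Theorem III.1.** Let Assumptions III.1–III.3 hold. Fix an integer $p\ge2$ and put $q=\max\{p,\lceil6/\beta^2\rceil\}$. The following hold for $n\ge n_0$.

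**(a)** If $k\ge m^r\log^2n$ for every active order $r<p$, then
$$R\ge c\,\Psi\Big(\max_{p\le r\le q}s_r\Big).$$

**(b)** Suppose that $p$ is active and $k\le m^p/\log^{3p+2}n$. Suppose also that either $m\le\sqrt n$, or $p=2$ and $\nu$ is sub-Gaussian. Then
$$R\le C\,\Psi(s_p).$$

The constants $c,C,n_0$ depend only on $p,\beta,x_{\min},x_{\max},(K_r),c_0,\mathcal J$, and on the sub-Gaussian norm where it is assumed finite.

For a fixed law with $p$ active, the maximum in (a) equals $s_p$ once $n$ is large. Hence
$$R\asymp\Psi(s_p)$$
whenever both parts apply. For $p\ge3$, the condition $m\le\sqrt n$ already follows from the hypothesis of (a), because order $2$ is active.

**Corollary III.1.** Fix $\nu$ as in Assumption III.3. Let $m=\lfloor n^a\rfloor$ and $k=\lfloor n^b\rfloor$, where $0<a<1/2$, $0<b\le1$, and $b/a$ is not an active order. Let $L$ grow at most polynomially in $n$.

If $\nu$ is Gaussian and $b>2a$, then $R$ stays bounded away from zero. In every other case there is a smallest active order $p>b/a$, and
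$$R\to0\quad\Longleftrightarrow\quad L/L_*\to\infty,\qquad L_*=\frac kn\left(\frac nm\right)^p .$$

*Proof.* Choose $\beta$ small enough that Assumption III.2 holds. The first claim is part (a) with $p=3$.

Suppose only finitely many orders are active. Then the moment series of $\nu$ is the exponential of a polynomial and converges everywhere, so the characteristic function has the same form. By Marcinkiewicz's theorem [26], the polynomial has degree at most two and $\nu$ is Gaussian. Hence $p$ exists in all the remaining cases. Both parts of the theorem apply to it, and $\Psi(s_p)\to0$ exactly when $nLs_p/k\to\infty$. ∎

*Remark III.2 (The number of looks).* For $p=2$, part (a) places no condition on $k$. Thus order $nk/m^2$ looks are necessary under every law in Assumption III.3.

*Remark III.3 (The number of sensors).* For a symmetric law with all even orders active, the threshold is as follows.

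| Range of $k$, up to logarithms | Order $p$ | Looks $L_*$ |
|---|---|---|
| $k<m^2$ | 2 | $kn/m^2$ |
| $m^2<k<m^4$ | 4 | $kn^3/m^4$ |
| $m^4<k<m^6$ | 6 | $kn^5/m^6$ |

For example, $m=n^{0.3}$ sensors recover an arbitrary image exactly when $L\gg n^{2.8}$. Beyond the first row, $L_*$ is always at least $n^2$. So the barrier identified in [1] is absolute only for Gaussian speckle, but it survives at any realistic number of looks.

*Remark III.4 (Nearly Gaussian speckle).* The laws (3) satisfy Assumption III.3 uniformly in $N_0$, by Hoeffding's inequality and the local limit theorem. They have $\kappa_3=0$, $\kappa_4=-3/(2N_0)$, and $|\kappa_r|\le C_r/N_0$ for $r>4$. In the second row of the table, the threshold is therefore $N_0^2kn^3/m^4$, with constants independent of $N_0$.

*Remark III.5 (Comparison in the Gaussian case).* In our range of $m$, part (b) has no $L$-independent term as soon as $m^2\ge k\log^8n$, whereas [4] needs $m\gtrsim k\log n$. The logarithm in $\Psi$ can be smaller than the $\log n$ of [3], because that paper allows larger classes.

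*Remark III.6 (Other designs).* Part (a) uses only that $A$ satisfies (5) below with probability tending to one. It therefore holds for other random designs, such as Haar-distributed orthonormal rows scaled by $\sqrt n$. It also persists under independent additive noise.

### C. Key steps in the proof of Theorem III.1

The main difficulty is the lower bound. The likelihood has no closed form, and the dimension $m$ is a power of $n$, so classical Edgeworth expansions do not apply. The proof has four steps.

1. We freeze half of the pixels. Their speckle acts as a smooth additive noise, and each derivative moved onto it gains a factor $n^{-1/2}$.
2. We join two images by a path of pixel laws along which the cumulants change linearly. The derivative along this path involves only the differences of the cumulant tensors at its endpoints.
3. We reveal the cumulant tensors of order below $p$ to the estimator. This costs $o(k)$ nats.
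4. Each look then adds only $O(ns_ph^2)$ nats about a perturbation of amplitude $h$, and Fano's inequality applies.

## IV. Main Algorithmic Contributions

### A. Summary of the cumulant statistic

Let $p$ be active and $m_0=\lfloor m/p\rfloor$. Choose $p$ disjoint groups of $m_0$ sensors. A superscript $(j)$ denotes restriction to the rows in group $j$. Define
$$\Phi\mathbf v=m_0^{-p/2}\sum_i v_i\,\mathbf a_i^{(1)}\otimes\cdots\otimes\mathbf a_i^{(p)},\qquad M(\mathbf x)=\kappa_p\Phi\mathbf x^p .$$
Let $\omega=e^{2\pi\sqrt{-1}/p}$. Following [17], combine $p$ looks into
$$\mathbf z=\sum_{\ell=1}^p\omega^\ell\mathbf y_\ell,\qquad \widehat M=\frac1{p\,m_0^{p/2}}\operatorname{Re}\big(\mathbf z^{(1)}\otimes\cdots\otimes\mathbf z^{(p)}\big).$$
The roots of unity cancel all lower cumulants, so $\widehat M$ is unbiased for $M(\mathbf x_o)$. Given $A$, the data provide $\lfloor L/p\rfloor$ independent copies of $\widehat M$.

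### B. From the statistic to the image

Put $\lambda=nLs_p/k$. Let $\mathcal N$ be a maximal $\sqrt{n/\lambda}$-separated subset of $\mathcal C$, chosen independently of $A$. Its points have $\sqrt{n/\lambda}$-separated preimages in a ball of radius $x_{\max}\sqrt n$. Hence
$$|\mathcal N|\le(1+2x_{\max}\sqrt\lambda)^k\le e^\tau,\qquad \tau=C_0k\log(2+\lambda), \tag{4}$$
for a constant $C_0\ge2$. We use three estimators.

**E1 (no prior).** Apply $\kappa_p^{-1}$ times the pseudoinverse of $\Phi$ to the average of the copies. Clip the result to $[x_{\min}^p,x_{\max}^p]^n$ and take $p$-th roots.

**E2 (DIP class, $m\le\sqrt n$).** Form $\lceil24\tau\rceil$ disjoint batches of copies, of the largest possible common size. For a tensor $U$, let $\hat\mu(U)$ be the median of the batch averages of $\langle U,\widehat M\rangle$. Return the $\mathbf x\in\mathcal N$ minimizing
$$\max_U|\hat\mu(U)-\langle U,M(\mathbf x)\rangle|,$$
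where $U$ runs over the normalized nonzero differences of points of $M(\mathcal N)$.

**E3 (DIP class, $p=2$, sub-Gaussian speckle).** Return the $\mathbf x\in\mathcal N$ for which $M(\mathbf x)$ is nearest to $\overline M=(Lm_0)^{-1}\sum_\ell\mathbf y_\ell^{(1)}\otimes\mathbf y_\ell^{(2)}$.

E1 runs in polynomial time. E2 and E3 search over a net, and we make no claim about their efficiency.

## V. Proof of Theorem III.1

Throughout, $n$ is sufficiently large.

### A. Auxiliary lemmas

The first three lemmas are known.

**Lemma V.1** [24]**.** For $m\le n$, the singular values of a standard Gaussian $m\times n$ matrix all lie within $\sqrt m+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

**Lemma V.2** [23]**.** Let $Y_i$ be independent positive semidefinite $m\times m$ matrices with $\|Y_i\|_{\rm op}\le B$ and $\sum_i\mathbb EY_i\succeq\mu I_m$. Then $\sum_iY_i\succeq(\mu/2)I_m$ with probability at least $1-me^{-\mu/(8B)}$.

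A matrix $\Phi$ has property $\mathrm{RIP}(d)$ if $\big|\|\Phi\mathbf v\|^2-\|\mathbf v\|^2\big|\le\|\mathbf v\|^2/8$ for all $\mathbf v$ with at most $d$ nonzero entries.

**Lemma V.3** [22]**.** Let $E\subset\mathbb R^n$ be finite, and let a fixed matrix have $\mathrm{RIP}(d)$ with $d\ge40\log(4|E|/\delta)$. Multiply its columns by independent uniform signs. With probability at least $1-\delta$, the result preserves the squared norm of every vector in $E$ up to a factor in $[1/2,3/2]$.

The remaining lemmas are proved in the appendix. Put $n_1=\lfloor n/2\rfloor$, and call $A$ *regular* if
$$\max_i\|\mathbf a_i\|^2\le4m,\qquad \sum_{i>n_1}\mathbf a_i\mathbf a_i^\top\succeq\frac n8I_m . \tag{5}$$
By Lemma V.1, this has probability $1-o(1)$. A *word* is a vector $\mathbf u\in\{0,1\}^n$ that vanishes beyond coordinate $n_1$. For $h>0$, let $P_{\mathbf u}$ be the law of one look at the image $\mathbf x(\mathbf u)=x_{\min}\mathbf 1+h\mathbf u$, given $A$.

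**Lemma V.4 (Information in one look).** There is a constant $h_0>0$ with the following property. Let $A$ be regular and $h\le h_0$. Let $\mathbf u$ be a random word such that any two words $\mathbf u',\mathbf u''$ in its support satisfy
$$h\sum_{r=2}^q|\kappa_r|\,n^{-r/2}\|T_r(\mathbf u'-\mathbf u'')\|\le G,$$
where $G\le n^{-\beta/4}$. If $\mathbf y\sim P_{\mathbf u}$, then $I(\mathbf u;\mathbf y)\le C(G^2+n^{-2-1/\beta})$.

**Lemma V.5.** If $d\le m^p/\log^{3p+1/2}n$, the map $\Phi$ of Section IV has $\mathrm{RIP}(d)$ with probability at least $1-n^{-1-1/\beta}$.

**Lemma V.6.** Given $A$, the statistic $\widehat M$ has mean $M(\mathbf x_o)$. If $\|A\|_{\rm op}\le3\sqrt n$, then $\operatorname{Var}\langle U,\widehat M\rangle\le C(n/m)^p\|U\|^2$ for every tensor $U$.

### B. Details of the proof of part (a)

Set
$$s=\max_{p\le r\le q}s_r,\qquad \lambda=\frac{nLs}k,\qquad D=\min\{n,\ k\log(2+\lambda)\},$$
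$$h^2=c_1\Psi(s),\qquad N=\lceil e^{20+D/100}\rceil .$$
The constant $c_1$ will be small. In particular, $h\le h_0$ and $x_{\min}+h\le\bar x:=(x_{\min}+x_{\max})/2$. By definition,
$$nLsh^2\le c_1D,\qquad D\ge k\log2 . \tag{6}$$

*1) Any $N$ words give a DIP class.* A ball of radius $\varrho$ in $\mathbb R^k$ has volume at most $(\varrho\sqrt{2\pi e/k})^k$. By comparing volumes, the cube $\sqrt{n/k}\,[\bar x,x_{\max}]^k$ contains at least $(c/h)^k$ points $\boldsymbol\theta_j$ at mutual distance at least $h\sqrt n$.

Since $\Psi(s)\le2(2+\lambda)^{-1/2}$, a small $c_1$ gives $k\log(c/h)\ge21+D/4\ge\log N$. Given words $\mathbf u_1,\dots,\mathbf u_N$, send $\mathbf 0$ to $\mathbf 0$ and $\boldsymbol\theta_j$ to $\mathbf x(\mathbf u_j)$. This map is $1$-Lipschitz, because
$$\|\mathbf x(\mathbf u_j)-\mathbf x(\mathbf u_{j'})\|\le h\sqrt n,\qquad \|\mathbf x(\mathbf u_j)\|\le\bar x\sqrt n\le\|\boldsymbol\theta_j\|.$$
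Kirszbraun's theorem extends it to a $1$-Lipschitz map on $\mathbb R^k$.

Now let the codebook $\mathcal U$ consist of $N$ independent uniform words. Let $J$ be uniform on $\{1,\dots,N\}$, put $\mathbf u=\mathbf u_J$, and let $Y$ denote $L$ looks at $\mathbf x(\mathbf u)$. The word $\mathbf u$ is itself uniform. We claim that, for every fixed regular $A$,
$$I(J;Y\mid\mathcal U)\le1+\tfrac1{10}\log N+(Cc_1+o(1))D. \tag{7}$$

*2) Proof of (7) for $p=2$.* The coordinates of $\mathbf u$ are independent, and the looks are independent given $\mathbf u$. Writing $\mathbf u_{-i}$ for the coordinates other than $u_i$, we get
$$I(J;Y\mid\mathcal U)\le I(\mathbf u;Y)\le L\sum_{i\le n_1}I(u_i;\mathbf y_1\mid\mathbf u_{-i}).$$
For two words that differ in one coordinate, Lemma V.4 applies with $G=Ch\sqrt s\le Cn^{-\beta}$. The right side is therefore at most $CnL(h^2s+n^{-2-1/\beta})\le Cc_1D+o(1)$.

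*3) Proof of (7) for $p\ge3$.* Here $m^2\le k\le n$, so $ns\le Cn^{-1/2}$. By independence of the coordinates,
$$\mathbb E\|T_r(\mathbf u-\mathbb E\mathbf u)\|^2=\tfrac14\sum_{i\le n_1}\|\mathbf a_i\|^{2r}\le n(4m)^r .$$
Call a word $\mathbf u'$ *typical* if $\|T_r(\mathbf u'-\mathbb E\mathbf u)\|^2\le10qn(4m)^r$ for all $p\le r\le q$. By Markov's inequality, $\mathbf u$ is typical with probability at least $9/10$.

Define side information $V$ as follows. If $\mathbf u$ is not typical, $V$ reports this fact and the index $J$. Otherwise $V$ lists the entries of $n^{-r/2}T_r(\mathbf u)$ for all active $r<p$, rounded down to multiples of $n^{-p-1/\beta}$.

Each entry has magnitude at most $n$, and there are at most $pk/\log^2n$ entries. The logarithm of the number of possible lists is thus at most $Ck/\log n=o(D)$. Consequently
$$H(V\mid\mathcal U)\le\log2+\tfrac1{10}\log N+o(D).$$

Typical words with the same list satisfy the hypothesis of Lemma V.4 with
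$$G=Ch\sqrt{ns}+Cn^{-1/\beta}\le Cn^{-1/4}.$$
The first term covers the orders $r\ge p$, and the second covers the rounding errors. Applying the lemma conditionally on $(V,\mathcal U)$ and using (6),
$$I(J;Y\mid V,\mathcal U)\le CL(G^2+n^{-2-1/\beta})\le Cc_1D+o(1).$$
Since $I(J;Y\mid\mathcal U)\le H(V\mid\mathcal U)+I(J;Y\mid V,\mathcal U)$, claim (7) follows.

*4) Combining the results.* For small $c_1$, (7) gives $I(J;Y\mid\mathcal U)+\log2\le\frac12\log N$. By Fano's inequality, the best decoder of $J$ errs with probability at least $1/2-o(1)$, on average over $A$ and $\mathcal U$.

By Hoeffding's inequality, all pairs of codewords differ in at least $n_1/4$ coordinates, except with probability $N^2e^{-n_1/8}=o(1)$. So some fixed codebook has this separation and has decoding error at least $1/3$, on average over $A$.

By Step 1, its images form a DIP class. Decoding any estimate to the nearest of these images gives
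$$R\ge\frac13\cdot\frac{h^2n_1}{16n}\ge c\,\Psi(s).\qquad\blacksquare$$

### C. Details of the proof of part (b)

Use $\lambda,\tau,\mathcal N$ from Section IV, and put $d=\lceil40\log(4e^{2\tau})\rceil$. Since $\lambda\le Cn^{1+1/\beta}$, we have $d\le Ck\log n$, so Lemma V.5 applies. Thus $\Phi$ has $\mathrm{RIP}(d)$ and $\|A\|_{\rm op}\le3\sqrt n$, except with probability $2n^{-1-1/\beta}\le C\Psi(s_p)$.

All our estimates lie in the box, so their MSE is bounded. This lets us discard the exceptional event. It also settles the case $\Psi(s_p)=1$, so we may assume $\lambda\ge1$.

*1) The case $k\log(2+\lambda)>n$.* Now $\Psi(s_p)=1/(Ls_p)$. This is bounded below if $L<p$, so assume $L\ge p$. Since $d\ge n$, the map $\Phi$ has $n$ singular values, all of order one. By Lemma V.6, the linear estimate of $\mathbf x_o^p$ in E1 is unbiased, with expected squared error at most
$$\frac{Cn(n/m)^p}{\kappa_p^2L}=\frac{Cn}{Ls_p}.$$
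Clipping and taking $p$-th roots are Lipschitz, so the MSE is at most $C/(Ls_p)$.

*2) The case $k\log(2+\lambda)\le n$.* Now $\Psi(s_p)=\log(2+\lambda)/\lambda$. Let $\mathbf x_*$ be a point of $\mathcal N$ nearest to $\mathbf x_o$, and write
$$e_*=\|M(\mathbf x_*)-M(\mathbf x_o)\|,\qquad \hat e=\|M(\hat{\mathbf x})-M(\mathbf x_o)\|,\qquad \rho^2=C\Big(\frac nm\Big)^p\frac\tau L,$$
with $C$ large. We show that, with probability at least $1-2e^{-\tau}$ given $A$,
$$\hat e\le3e_*+4\rho. \tag{8}$$

Suppose first that $m\le\sqrt n$, so that $ns_p\le C$. If there are too few copies to form the batches of E2, then $L\le C\tau$ and $\Psi(s_p)\ge c$, and there is nothing to prove.

Otherwise, by Lemma V.6 and Chebyshev's inequality, each batch average is within $\rho$ of $\langle U,M(\mathbf x_o)\rangle$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\rho$ with probability at most $e^{-3\tau}$. There are at most $e^{2\tau}$ directions $U$. So, with probability at least $1-e^{-\tau}$, the objective of E2 is at most $\rho+e_*$ at $\mathbf x_*$, and hence at $\hat{\mathbf x}$. Taking $U$ along $M(\hat{\mathbf x})-M(\mathbf x_*)$ bounds the norm of this difference by $2\rho+2e_*$. This gives (8).

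Suppose next that $p=2$ and $\nu$ is sub-Gaussian. For $U=M(\mathbf x)-M(\mathbf x_*)$ with $\mathbf x\in\mathcal N$,
$$\langle U,\overline M\rangle=\frac1L\sum_\ell\mathbf w_\ell^\top B\mathbf w_\ell,\qquad B=\frac1{m_0}X_oA^{(1)\top}UA^{(2)}X_o .$$
Since $U=m_0^{-1}A^{(1)}\operatorname{diag}(\mathbf x^2-\mathbf x_*^2)A^{(2)\top}$, we have $\|B\|\le C(n/m)\|U\|$ and $\|B\|_{\rm op}\le C(n/m)^2$. By the Hanson–Wright inequality [25], with probability at least $1-2e^{-2\tau}$,
$$|\langle U,\overline M-M(\mathbf x_o)\rangle|\le C\Big(\|B\|\sqrt{\tau/L}+\|B\|_{\rm op}\,\tau/L\Big)\le\rho\|U\|+\rho^2 .$$
After a union bound over $\mathcal N$, the definition of E3 gives $\hat e^2\le e_*^2+2\rho(\hat e+e_*)+2\rho^2$. This implies (8).

*3) Combining the results.* The law of $\Phi$ is unchanged when its columns are multiplied by signs. By Lemma V.3, outside a further event of probability $e^{-\tau}$,
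$$\|\Phi(\mathbf x^p-\mathbf x_o^p)\|\asymp\|\mathbf x^p-\mathbf x_o^p\|\asymp\|\mathbf x-\mathbf x_o\|\qquad\text{for all }\mathbf x\in\mathcal N.$$
Since $\|\mathbf x_*-\mathbf x_o\|^2\le n/\lambda$, (8) yields
$$\frac1n\|\hat{\mathbf x}-\mathbf x_o\|^2\le\frac C\lambda+\frac{C\tau}{nLs_p}\le C\,\frac{\log(2+\lambda)}\lambda .$$
The failure probability $3e^{-\tau}\le3/\lambda$ contributes no more than this to the risk. ∎

## VI. Conclusion

The cumulants of the speckle determine how sensors and looks can be traded in multilook imaging. Below the covariance barrier, no law in our class beats the Gaussian rate. Above it, every non-Gaussian law permits recovery, and order $(k/n)(n/m)^p$ looks are necessary and sufficient.

Our bounds do not match in polylogarithmic windows around the transitions $k=m^r$. For $m>\sqrt n$, the upper bound assumes sub-Gaussian speckle. We have not treated $m$ proportional to $n$, or the complex-valued model.

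## Appendix: Technical Results

### A. Proof of Lemma V.4

Put $\varepsilon=n^{-3-1/\beta}$.

*Step 1: The frozen pixels smooth the observation.* Take the density proportional to $e^{-1/(1-z^2)}$ on $(-1,1)$, and move it affinely into $\mathcal J$. Call the result $\varphi$. Under $\varphi$, the score $\psi=-\varphi'/\varphi$ is centered and has finite moments of all orders.

By Assumption III.3, $\nu=c_2\varphi+(1-c_2)\nu'$ for a constant $c_2\in(0,1)$ and a law $\nu'$. We generate the speckle of each pixel $i>n_1$ accordingly. With probability $c_2$, the pixel receives a uniform label in $\{1,\dots,q+1\}$, and $w_i\sim\varphi$. Otherwise it is unlabeled, and $w_i\sim\nu'$.

Let $S_j$ be the set of pixels with label $j$, and put $\Sigma_j=\sum_{i\in S_j}\mathbf a_i\mathbf a_i^\top$. By (5) and Lemma V.2, $\Sigma_j\succeq cnI_m$ for all $j$, except with probability $(q+1)me^{-cn/m}\le\varepsilon$. We condition on this event until the end of Step 3. This changes each $P_{\mathbf u}$ by at most $\varepsilon$ in total variation.

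Define
$$\mathbf Z=x_{\min}\sum_{i>n_1}w_i\mathbf a_i,\qquad \boldsymbol\sigma_j=x_{\min}^{-1}\Sigma_j^{-1}\sum_{i\in S_j}\psi(w_i)\mathbf a_i .$$
Let $F$ be smooth with compact support, and let $\mathbf Y$ be $\mathbf Z$ plus an independent vector. Condition on the labels and on all variables outside $S_j$. Integration by parts in each $w_i$, $i\in S_j$, gives $\mathbb E[\boldsymbol\sigma_jF(\mathbf Y)]=\mathbb E\nabla F(\mathbf Y)$. Using one label for each derivative, we obtain, for every tensor $T$ of order $r\le q+1$,
$$\mathbb E\langle T,\nabla^rF(\mathbf Y)\rangle=\mathbb E\big[F(\mathbf Y)\langle T,\boldsymbol\sigma_1\otimes\cdots\otimes\boldsymbol\sigma_r\rangle\big]. \tag{9}$$

Given the labels, the $\boldsymbol\sigma_j$ are independent. Each $\langle\mathbf v,\boldsymbol\sigma_j\rangle$ is a linear combination of independent centered scores, whose squared coefficients sum to $x_{\min}^{-2}\mathbf v^\top\Sigma_j^{-1}\mathbf v\le C\|\mathbf v\|^2/n$. For $\gamma\ge2$, the Marcinkiewicz–Zygmund inequality bounds its $L^\gamma$ norm by $C_\gamma\|\mathbf v\|/\sqrt n$.

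Apply this bound to $\boldsymbol\sigma_r$ conditionally on the other factors. Then apply the triangle inequality in $L^{\gamma/2}$ to the resulting sum of squares over slices of $T$. Induction on $r$ gives
$$\big\|\langle T,\boldsymbol\sigma_1\otimes\cdots\otimes\boldsymbol\sigma_r\rangle\big\|_{L^\gamma}\le C_\gamma n^{-r/2}\|T\|. \tag{10}$$

*Step 2: A path with linear cumulants.* Let $\mu_0$ and $\mu_1$ be the laws of $x_{\min}w$ and $(x_{\min}+h)w$. Their $r$-th cumulants differ by
$$\Delta_r=\kappa_r\big((x_{\min}+h)^r-x_{\min}^r\big),\qquad |\Delta_r|\le Ch|\kappa_r|.$$
Define polynomials $Q_j(t)$ by the formal identity
$$\sum_{j\ge0}Q_j(t)\frac{\xi^j}{j!}=\exp\Big(\sum_{r=2}^q(\kappa_rx_{\min}^r+t\Delta_r)\frac{\xi^r}{r!}\Big).$$
For $j\le q$, $Q_j(0)$ and $Q_j(1)$ are the $j$-th moments of $\mu_0$ and $\mu_1$. The polynomial $e_j(t)=Q_j(t)-(1-t)Q_j(0)-tQ_j(1)$ vanishes at $0$ and $1$. Both it and its derivative are $O(h)$ on $[0,1]$.

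For small $h_0$, both $\mu_0$ and $\mu_1$ dominate a constant multiple of Lebesgue measure on a fixed bounded interval. Choose bounded functions $\chi_1,\dots,\chi_q$ supported there such that $\int z^i\chi_j(z)\,dz=\mathbf 1\{i=j\}$ for $0\le i\le q$. They exist because monomials are linearly independent. After reducing $h_0$,
$$\mu_t=(1-t)\mu_0+t\mu_1+\sum_{j=1}^qe_j(t)\chi_j(z)\,dz$$
is a probability measure for all $t\in[0,1]$, with moments $Q_1(t),\dots,Q_q(t)$. It is polynomial in $t$. Both $\mu_t$ and its derivative $\dot\mu_t$ have uniformly bounded absolute moments up to order $q+1$.

Differentiate the formal identity in $t$ and compare coefficients. For every polynomial $f$ of degree at most $q$, this gives
$$\int f\,d\dot\mu_t=\sum_{r=2}^q\frac{\Delta_r}{r!}\int f^{(r)}d\mu_t .$$
For a general smooth $f$, subtract its Taylor polynomial of degree $q$ at zero. The $r$-th derivative of the remainder is bounded by $\|f^{(q+1)}\|_\infty|z|^{q+1-r}$. Hence
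$$\Big|\int f\,d\dot\mu_t-\sum_{r=2}^q\frac{\Delta_r}{r!}\int f^{(r)}d\mu_t\Big|\le C\|f^{(q+1)}\|_\infty . \tag{11}$$

*Step 3: Interpolating between two images.* Fix words $\mathbf u',\mathbf u''$ in the support of $\mathbf u$, and put $t_i=tu_i'+(1-t)u_i''$. Let
$$\mathbf Y_t=\mathbf Z+\sum_{i\le n_1}\xi_i\mathbf a_i,$$
where the $\xi_i\sim\mu_{t_i}$ are independent of each other and of the frozen pixels. For a smooth compactly supported $F$ with values in $[0,1]$, define
$$\pi(t)=\mathbb EF(\mathbf Y_t),\qquad f_i(z)=\mathbb EF(\mathbf Y_t-\xi_i\mathbf a_i+z\mathbf a_i).$$
The product rule gives $\pi'(t)=\sum_i(u_i'-u_i'')\int f_i\,d\dot\mu_{t_i}$. By (5), (9), (10) and the choice of $q$,
$$\|f_i^{(q+1)}\|_\infty\le C(m/n)^{(q+1)/2}\le Cn^{-3/\beta}\le C\varepsilon/n .$$
Also $\int f_i^{(r)}d\mu_{t_i}=\mathbb E\langle\mathbf a_i^{\otimes r},\nabla^rF(\mathbf Y_t)\rangle$. Summing (11) over $i$ and using (9), we get
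$$\big|\pi'(t)-\mathbb E[F(\mathbf Y_t)W]\big|\le C\varepsilon,\qquad W=\sum_{r=2}^q\frac{\Delta_r}{r!}\big\langle T_r(\mathbf u'-\mathbf u''),\boldsymbol\sigma_1\otimes\cdots\otimes\boldsymbol\sigma_r\big\rangle .$$
By (10) and the hypothesis of the lemma, $\|W\|_{L^\gamma}\le C_\gamma G$.

For $\alpha\in[0,1]$ we have $FW\le\alpha F+(W-\alpha)_+$. Grönwall's inequality then gives
$$\pi(1)-e^\alpha\pi(0)\le C\big(\mathbb E(W-\alpha)_++\varepsilon\big).$$
Write $E_\alpha(P,Q)=\int(dP-e^\alpha dQ)_+$. Take the supremum over $F$ and undo the conditioning of Step 1. This gives
$$E_\alpha(P_{\mathbf u'},P_{\mathbf u''})\le C\big(\mathbb E(W-\alpha)_++\varepsilon\big).$$

Now $\int_0^1\mathbb E(W-\alpha)_+\,d\alpha\le\mathbb EW^2\le CG^2$. Since $G\le n^{-\beta/4}$, a large constant $\gamma$ gives $\mathbb E(W-1)_+\le\mathbb E|W|^\gamma\le C\varepsilon$. Therefore
$$\int_0^1E_\alpha(P_{\mathbf u'},P_{\mathbf u''})\,d\alpha\le C(G^2+\varepsilon),\qquad E_1(P_{\mathbf u'},P_{\mathbf u''})\le C\varepsilon . \tag{12}$$

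*Step 4: Passing to mutual information.* Relative entropy has the representation
$$\mathrm{KL}(P\|Q)=\int_0^\infty\big[E_\alpha(P,Q)+e^{-\alpha}E_\alpha(Q,P)\big]\,d\alpha . \tag{13}$$
Indeed, for $z\ge0$, direct integration gives
$$\int_0^\infty\big[(z-e^\alpha)_++(e^{-\alpha}-z)_+\big]\,d\alpha=z\log z-z+1 .$$

Let $\bar P$ be the law of $\mathbf y$. Since $E_\alpha$ is convex in each argument, (12) also holds for the pairs $(P_{\mathbf u'},\bar P)$ and $(\bar P,P_{\mathbf u'})$. Moreover, $E_\alpha$ is nonincreasing in $\alpha$, and $E_\alpha(P_{\mathbf u'},\bar P)=0$ once $\alpha\ge\log(1/\mathbb P(\mathbf u=\mathbf u'))$. So (13) gives
$$\mathrm{KL}(P_{\mathbf u'}\|\bar P)\le C(G^2+\varepsilon)+C\varepsilon\log\frac1{\mathbb P(\mathbf u=\mathbf u')} .$$
Averaging over $\mathbf u'$ and using $H(\mathbf u)\le n$ yields $I(\mathbf u;\mathbf y)\le C(G^2+n\varepsilon)$. ∎

### B. Proof of Lemma V.5

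For $1\le r\le p$, let $\mathbf b_{i,r}=m_0^{-r/2}\mathbf a_i^{(1)}\otimes\cdots\otimes\mathbf a_i^{(r)}$, and let $\mathbf b_{i,0}=1$. Consider the Gram matrices of at most $d$ of the vectors $\mathbf b_{1,r},\dots,\mathbf b_{n,r}$. Let $\Lambda_r$ be their largest operator norm, and $\delta_r$ the largest operator norm of their off-diagonal parts.

By Lemma V.1, applied to single vectors, all $\|\mathbf b_{i,r}\|^2$ lie within $1/16$ of $1$, except with probability $Cne^{-cm}$. On this event $\Lambda_r\le2+\delta_r$. Also $\Lambda_0\le d$.

Fix $r\ge1$ and disjoint nonempty sets $S,S'$ with $|S'|\le|S|\le d$. View $B=\sum_{j\in S'}\mathbf b_{j,r}$ as an $m_0^{r-1}\times m_0$ matrix. Condition on everything except $(\mathbf a_i^{(r)})_{i\in S}$. Then $\sum_{i\in S}\langle\mathbf b_{i,r},B\rangle$ is a centered Gaussian with variance
$$\frac1{m_0}\sum_{i\in S}\|B^\top\mathbf b_{i,r-1}\|^2\le\frac{\Lambda_{r-1}\|B\|^2}{m_0}\le\frac{\Lambda_{r-1}\Lambda_r|S'|}{m_0}.$$
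There are at most $n^{2j}$ pairs with $|S|=j$. By a union bound, with probability at least $1-\frac12n^{-1-1/\beta}$, all these variables are within $\sqrt{C|S|\log n}$ conditional standard deviations of zero. In that case
$$\Big|\Big\langle\sum_{i\in S}\mathbf b_{i,r},\sum_{j\in S'}\mathbf b_{j,r}\Big\rangle\Big|\le\vartheta_r\sqrt{|S||S'|},\qquad \vartheta_r^2=\frac{C\Lambda_{r-1}\Lambda_r\log n}m . \tag{14}$$

A nonnegative vector $\mathbf v$ with sorted entries $v_1\ge\dots\ge v_n$ is a combination of the indicators of its top $j$ coordinates, with weights $v_j-v_{j+1}$, where $v_{n+1}=0$. By Cauchy–Schwarz,
$$\sum_j(v_j-v_{j+1})\sqrt j=\sum_jv_j\big(\sqrt j-\sqrt{j-1}\big)\le\|\mathbf v\|\sqrt{\log(en)} .$$
After separating positive and negative parts, (14) therefore extends to disjointly supported $d$-sparse coefficient vectors $\mathbf v,\mathbf v'$, with right side $2\vartheta_r\log(en)\|\mathbf v\|\|\mathbf v'\|$.

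An off-diagonal quadratic form equals four times its expected bilinear form across a uniformly random bipartition of the coordinates. Hence
$$\delta_r^2\le\eta\Lambda_{r-1}\Lambda_r,\qquad \eta=\frac{C\log^3n}m .$$
It follows that $\Lambda_r\le2+\frac12\Lambda_r+\frac12\eta\Lambda_{r-1}$. Since $\eta\le1/2$, induction gives $\Lambda_r\le8+\eta^rd$. Finally $\eta^pd=o(1)$, so
$$\delta_p^2\le(8\eta+\eta^pd)(8+\eta^pd)=o(1).$$
The columns of $\Phi$ are the $\mathbf b_{i,p}$, so $\Phi$ has $\mathrm{RIP}(d)$. ∎

### C. Proof of Lemma V.6

We have $\mathbf z=AX_o\boldsymbol\zeta$, where the entries $\zeta_i=\sum_{\ell=1}^p\omega^\ell w_{\ell,i}$ are iid. By multilinearity, the $r$-th cumulant of $\zeta_i$, taken without complex conjugates, is $\kappa_r\sum_\ell\omega^{\ell r}$. Hence
$$\mathbb E\zeta_i^r=0\quad(1\le r<p),\qquad \mathbb E\zeta_i^p=p\kappa_p .$$
For $\mathbf i=(i_1,\dots,i_p)$, write $\zeta_{\mathbf i}=\zeta_{i_1}\cdots\zeta_{i_p}$. Its mean is $p\kappa_p$ if all the indices agree, and zero otherwise. This proves $\mathbb E[\widehat M\mid A]=M(\mathbf x_o)$.

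Next,
$$\langle U,\widehat M\rangle=\frac1p\operatorname{Re}\sum_{\mathbf i}B_{\mathbf i}\zeta_{\mathbf i},\qquad B=m_0^{-p/2}\big(X_oA^{(1)\top}\otimes\cdots\otimes X_oA^{(p)\top}\big)U,$$
and $\|B\|^2\le C(n/m)^p\|U\|^2$.

Suppose an index occurs in $\mathbf i$ but not in $\mathbf j$. If its multiplicity is below $p$, then $\mathbb E\zeta_{\mathbf i}\overline{\zeta_{\mathbf j}}=\mathbb E\zeta_{\mathbf i}=0$. If its multiplicity is $p$, then $\zeta_{\mathbf i}$ and $\zeta_{\mathbf j}$ are independent. Either way, they are uncorrelated.

Each $\zeta_{\mathbf i}$ is thus correlated with at most $p^p$ monomials, namely those with the same set of indices. By Hölder's inequality, every covariance has modulus at most $\mathbb E|\zeta_1|^{2p}$. Therefore
$$\operatorname{Var}\langle U,\widehat M\rangle\le p^p\,\mathbb E|\zeta_1|^{2p}\,\|B\|^2\le C(n/m)^p\|U\|^2 .\qquad\blacksquare$$
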